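# Kernel Ridgeless Regression Can Overfit by Its Full Condition Number Despite a Polynomial Eigenspectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent sub-Gaussian features, Cheng, Lucchi, Kratsios and Belius showed that polynomial eigen-decay gives a polynomial condition number and tempered overfitting. They also saw a neural tangent kernel (NTK) with polynomial eigen-decay overfit catastrophically on the unit disk, and asked why. We answer this question for a class of dot-product kernels on the unit ball of $\mathbb R^d$, $d\ge2$. For a broad class of input densities, the condition number and the test error on $N$ samples are both $\exp(\Theta(N^{1/d}))$. For rotation-invariant densities, the test error equals the condition number to the power $1+o(1)$, so the crudest upper bound on the test error is attained. In the disk example the eigenvalues decay like $k^{-4}$, yet the test error is $\exp(\Theta(\sqrt N))$. The same failure occurs for every polynomial decay rate.

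## 1 Introduction

A common way to predict how a kernel interpolant treats label noise is to keep the eigenvalues $\lambda_k$ of the kernel and replace its eigenfunctions by independent random variables. In this model, $\lambda_k\asymp k^{-1-a}$ gives a condition number $O(N^{1+a})$ and a test error $\Theta(1)$ [1]. Actual eigenfunctions are dependent. This paper shows how badly both conclusions can then fail.

**Contributions.** We study dot-product kernels with polynomially decaying Taylor coefficients on the solid ball.

1. The condition number and the test error are $\exp(\Theta(N^{1/d}))$ (Theorems 4.1 and 4.2). The error is this large on a fixed fraction of the test points.
2. For rotation-invariant inputs, the logarithms of these two quantities are asymptotically equal (Theorem 4.3).
3. Every rate $\lambda_k\asymp k^{-1-a}$ occurs in this class, already on the disk (Corollary 4.5). Hence no polynomial weakening of the bounds of [1] holds for all kernels with polynomial eigen-decay.

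**Motivation.** Figure 2 of [1] compares the Laplacian kernel with an NTK on the unit disk. The first open question of that paper asks what makes the NTK catastrophic. The follow-up [2] presents the same example as an instance of a variance bound $\tilde O(N^{2a})$. We show that the error in fact exceeds every power of $N$, and trace it to a Runge phenomenon.

**Organization of the Paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 applies them to the disk example, and Section 6 discusses them. The proofs are in Appendix A and the auxiliary results in Appendix B.

## 2 Previous Work

### 2.1 Independent and Generic Features

The classification into benign, tempered and catastrophic overfitting is due to Mallinar et al. [3]. Cheng et al. [1] prove its spectral predictions for independent sub-Gaussian features. Barzilai and Shamir [4] allow dependence and bound the variance by $\tilde O(N^{2a})$; see also [2]. Their bound requires sums such as $\sum_{j>k}\lambda_j\psi_j(x)^2$, where the $\psi_j$ are the eigenfunctions, to be comparable to their means uniformly in $x$. Our results show that this regularity cannot be dropped.

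### 2.2 Lower Bounds in Fixed Dimension

For Sobolev-type interpolation, the test error is known to be bounded below by a constant [5, 6, 7, 8]. Li, Zhang and Lin [9] obtain $N^{-\epsilon}$ under an embedding condition. These bounds do not show divergence.

### 2.3 Instability of Analytic Interpolation

Potential theory has long been used to explain the Runge phenomenon in one variable, including for Gaussian kernels [10]. The closest antecedent of Theorem 4.2 is the principle of Platte, Trefethen and Kuijlaars [11] that exponential convergence from equispaced data forces exponential instability. Wein and Wojtowytsch [12] study univariate minimum-norm polynomial interpolation. Karvonen and Oates [13] quantify the ill-conditioning of the Gaussian kernel, whose eigenvalues decay faster than any power.

We use the classical link between the power function and the smallest eigenvalue [14]. The function $\Phi$ in Appendix A.4 imitates the classical remainder formula for interpolating a Cauchy kernel. The concentration tools come from [15, 16].

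### 2.4 Comparison to other Results

| | Setting, with $\lambda_k\asymp k^{-1-a}$ | Variance |
|---|---|---|
| [1] | independent sub-Gaussian features | $\Theta(1)$ |
| [2, 4] | uniformly regular features | $\tilde O(N^{2a})$ |
| [9] | embedding condition | $\Omega(N^{-\epsilon})$ |
| This paper | dot-product kernels on the ball | $\exp(\Theta(N^{1/d}))$ |

## 3 Setting

Let $B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$ fixed. The inputs $X=\{x_1,\dots,x_N\}$ are i.i.d. with law $\mu$. The labels are $y_i=f^\star(x_i)+\epsilon_i$, where $f^\star$ is a fixed element of the RKHS $\mathcal H_K$. The noise is i.i.d., centered and independent of $X$, with variance $\sigma^2>0$.

**Assumption 3.1 (Kernel).** $K(x,z)=\sum_{n\ge0}a_n\langle x,z\rangle^n$ with $a_n\geq0$. For some $\tau>0$, the even coefficients satisfy $a_n\asymp(n+1)^{-1-\tau}$. The odd coefficients either satisfy the same estimate or vanish from some index on.

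**Assumption 3.2 (Inputs).** The law $\mu$ has a density $\rho$ on $B$ that is continuous on $\{0<|x|<1\}$ and bounded away from zero on $rB$ for each $r<1$. For some $\beta_0\in[0,1)$,
$$\rho(x)\le C\operatorname{dist}(|x|^d,\{0,1\})^{-\beta_0}.$$

This includes every density proportional to $(1-|x|^2)^\gamma$ with $\gamma>-1$.

Write $\mathbf K=[K(x_i,x_j)]$, $\mathbf K_x=[K(x,x_i)]$ and $\operatorname{cond}(\mathbf K)=s_{\max}(\mathbf K)/s_{\min}(\mathbf K)$. The minimum-norm interpolant is $\hat f(x)=\mathbf K_x^\top\mathbf K^{-1}\mathbf y$. Its test error is
$$\mathcal R=\mathbb E_{x,\epsilon}(\hat f(x)-f^\star(x))^2=\mathcal B+\int\mathcal V(x)\,d\mu(x),\qquad \mathcal V(x)=\sigma^2|\mathbf K^{-1}\mathbf K_x|^2 .$$
The bias $\mathcal B$ is bounded, because noiseless interpolation is an orthogonal projection in $\mathcal H_K$. Also $\mathbf K_x^\top\mathbf K^{-1}\mathbf K_x\le K(x,x)$ and $a_0N\le s_{\max}(\mathbf K)\le CN$. Hence
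$$\mathcal R\le C\big(1+s_{\min}(\mathbf K)^{-1}\big)\le C'\operatorname{cond}(\mathbf K).\tag{1}$$

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants never depend on $N$.

## 4 Main Result

Assumptions 3.1 and 3.2 are in force throughout.

### 4.1 Condition Number

**Theorem 4.1 (Stretched-exponential condition number).** There are $c,C>0$ such that w.h.p.
$$e^{cN^{1/d}}\le\operatorname{cond}(\mathbf K)\le e^{CN^{1/d}}.$$

*Proof Idea:* The lower bound is a dimension count. For the upper bound, we separate each input from all the others by a polynomial of degree $O(N^{1/d})$ and controlled size. See Appendix A.2. $\square$

### 4.2 Test Error

Ill-conditioning alone does not force a large test error, since the unstable directions could be small in $L^2(\mu)$. Here they are not.

**Theorem 4.2 (Catastrophic overfitting).** There are $c,C>0$ such that w.h.p.
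$$e^{cN^{1/d}}\le\mathcal R\le e^{CN^{1/d}}\qquad\text{and}\qquad\mu\{x:\mathcal V(x)\ge e^{cN^{1/d}}\}\ge c.$$

*Proof Idea:* We find an eigenvector of $\mathbf K$ with a tiny eigenvalue whose associated function is not negligible along a complex line. Its coefficients on inputs near the sphere are comparatively small. A contour integral then forces the function to be far larger between the inputs than on them. See Appendix A.3. $\square$

**Theorem 4.3 (The condition number is attained).** Suppose that $\mu$ is rotation invariant. For every $\eta>0$ there is $c_\eta>0$ such that w.h.p.
$$\mu\{x:\mathcal V(x)\ge\operatorname{cond}(\mathbf K)^{1-\eta}\}\ge c_\eta .$$
Consequently, $\log\mathcal R/\log\operatorname{cond}(\mathbf K)\to1$ in probability.

*Proof Idea:* We interpolate a Runge function $1/(\zeta-|x|^2)$, with its pole near the radius at which the sample is most redundant. The interpolant has nearly the largest possible RKHS norm. A maximum principle shows that it is nearly as large as this norm at real points close to the sphere. See Appendix A.4. $\square$

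### 4.3 Independent versus Dependent Features

To compare with [1], we record the spectrum of these kernels.

**Proposition 4.4 (Eigen-decay).** If $\rho(x)\asymp(1-|x|)^\gamma$ with $\gamma>-1$, then $\lambda_k\asymp k^{-1-a}$ with $a=2(1+\tau+\gamma)/(d-1)$.

The proof is in Appendix A.5. Taking $d=2$, $\tau=a/4$ and $\gamma=a/4-1$ gives the following.

**Corollary 4.5.** For every $a>0$, there are a continuous kernel and an input density on the unit disk such that $\lambda_k\asymp k^{-1-a}$ and, w.h.p.,
$$\mathcal R=\operatorname{cond}(\mathbf K)^{1+o(1)}=\exp(\Theta(\sqrt N)).$$

## 5 Example

The kernel in Figure 2 of [1] is $t\kappa_0(t)+\kappa_1(t)$ at $t=\langle x,z\rangle$, where $\kappa_0,\kappa_1$ are the arc-cosine kernels. It equals
$$t+\frac{2t\arcsin t+\sqrt{1-t^2}}{\pi}=\frac1\pi+t+\frac1\pi\sum_{k\ge0}\binom{2k}{k}\frac{(2k+3)\,t^{2k+2}}{4^k(2k+1)(2k+2)} .$$
So Assumption 3.1 holds with $\tau=1/2$. For uniform inputs on the disk, $\lambda_k\asymp k^{-4}$. Independent features with this decay have condition number $O(N^4)$ and test error $\Theta(1)$ [1]. For the kernel itself, both are $\exp(\Theta(\sqrt N))$. Our theorems also apply if the radius and the angle are sampled uniformly.

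By contrast, the first inequality in (1) gives a polynomial upper bound for every Matérn kernel under uniform inputs on the disk. This is because its $s_{\min}$ is bounded below by a power of the minimum distance between inputs [14]. The Matérn family contains the Laplacian kernel, and also a kernel with the same decay $k^{-4}$.

## 6 Discussion

### 6.1 Why the Eigenspectrum Misleads

The polynomial decay comes from functions concentrated near the unit sphere, where the kernel is singular. Most inputs lie in the interior, where the kernel is analytic. There the tail of the spectrum supplies almost no implicit regularization, and fitting noise requires a huge RKHS norm. Near the sphere, that norm turns into huge function values.

The classical remedy for the Runge phenomenon is to sample from the Chebyshev density $(1-|x|^2)^{-1/2}$. It does not help here, since this density satisfies Assumption 3.2.

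### 6.2 Limitations

The results are asymptotic and assume exact arithmetic. We do not determine the constant in the exponent. The formula in Section 5 is the one printed in [1]. It is the tangent kernel of a ReLU network for inputs of unit norm, but off the sphere it differs from the network's homogeneous tangent kernel, which our theorems do not cover.

### 6.3 Future Research

1. Does $N^{-1/d}\log\mathcal R$ converge, and to what?
2. Does Theorem 4.3 hold without rotation invariance?

# Appendix

Put $m=N^{1/d}$ and take $N$ large. The constants $c,C$ may change from line to line. An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. We write $\mathbb D_+$ for the open upper half of the complex unit disk.

## A Proof

### A.1 Preliminaries

Let $K^\circ$ be the even part of $K$ if the odd coefficients eventually vanish, and let $K^\circ=K$ otherwise. Then $K-K^\circ$ is positive semidefinite, of finite rank $\ell\ge0$. Let $\mathcal H$ be the complexified RKHS of $K^\circ$, with norm $\|\cdot\|$.

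In both $\mathcal H$ and $\mathcal H_K$, the monomials of the degrees present form an orthogonal basis, with $\|x^\alpha\|^2=\alpha!/(|\alpha|!\,a_{|\alpha|})$. Rotations are isometries, and $\|f(u\,\cdot)\|\le\|f\|$ for $0\le u\le1$. By Cauchy–Schwarz, $|f|\le C\|f\|$ on the complex unit ball. Likewise, the Taylor polynomial $p_n$ of degree $n$ satisfies
$$|f(x)-p_n(x)|\le C|x|^n\|f\|.\tag{2}$$

For a polynomial $q$, put $\operatorname{size}(q)=\deg q+\log\max_B|q|$. The absolute values of its coefficients sum to at most $C^{\deg q}\max_B|q|$. Multiplication by a quadratic monomial is bounded on $\mathcal H$, because $a_n/a_{n+2}$ is bounded over the degrees present. Hence there is $C_0\ge1$ such that
$$\|qf\|\le e^{C_0\operatorname{size}(q)}\|f\|\quad\text{for }f\in\mathcal H\text{ and even }q\text{ with }\max_B|q|\ge1.\tag{3}$$

For $x\in B$ and finite sets $Y,Z\subset B$, define the separation cost and the power function by
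$$\kappa(Z;x)=\inf\{\operatorname{size}(q):q\text{ even},\ q(x)=1,\ q|_Z=0\},$$
$$P(x;Y)=\sup\{|f(x)|:f\in\mathcal H,\ \|f\|\le1,\ f|_Y=0\}.$$
The cost is monotone and subadditive in $Z$. We have $P\le C$ and $P(x;\emptyset)\ge\sqrt{a_0}$. By (3),
$$P(x;Y\cup Z)\ge e^{-C_0\kappa(Z;x)}P(x;Y).\tag{4}$$

Let $P_i=P(x_i;X\setminus\{x_i\})$ and $P_*=\min_iP_i$. Almost surely the points $\pm x_i$ are distinct, so $P_*>0$ and $\mathbf K\succeq\mathbf K^\circ\succ0$. The Schur complement formula gives $((\mathbf K^\circ)^{-1})_{ii}=P_i^{-2}$. Taking the trace,
$$s_{\min}(\mathbf K)\ge s_{\min}(\mathbf K^\circ)\ge P_*^2/N.\tag{5}$$

Call $\nu\in\mathbb C^N$ *admissible* if $|\sum_i\nu_if(x_i)|\le\|f\|$ for all $f\in\mathcal H$. Equivalently, $\nu^*\mathbf K^\circ\nu\le1$. Testing on the extremal function for $P_i$ gives $|\nu_i|\le1/P_i$. The admissible vector $P_i(\mathbf K^\circ)^{-1}e_i$ attains this bound.

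Averaging over rotations is the orthogonal projection onto the radial functions. For $f\in\mathcal H$, write this average as $\bar f(|x|^2)$. Then $\bar f$ is holomorphic and bounded by $C\|f\|$ in the unit disk. Averaging the kernel shows that, for $\theta$ uniform on the sphere,
$$\Big\|\sum_ku_k|x|^{2k}\Big\|^2=\sum_k\frac{|u_k|^2}{b_k},\qquad b_k=a_{2k}\,\mathbb E\theta_1^{2k}\asymp(k+1)^{-\tau-(d+1)/2}.\tag{6}$$

Finally, every $g$ in the complex span of the $K(\cdot,x_i)$ is its own interpolant. By Cauchy–Schwarz,
$$\mathcal V(x)\sum_i|g(x_i)|^2\ge\sigma^2|g(x)|^2.\tag{7}$$

### A.2 Condition Number

Fix $\beta\in(\beta_0,1)$. For $t\in[0,1]$ and $z\in B$, put $w_t(z)=\operatorname{dist}(|z|^d,\{0,t\})^{-\beta}\ge1$. Then $\rho\le Cw_1$, and $\rho/w_1\to0$ at the origin and at the sphere.

An *$\varepsilon$-sample* is a random subset of $B$ produced by at most $N$ i.i.d. trials. Each trial yields at most one point, with sub-probability density at most $\varepsilon w_t$ for some $t$.

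**Lemma A.1 (Separation cost).** There is $C_1$ such that, for each fixed $\varepsilon>0$, every $\varepsilon$-sample $Z$ satisfies $\kappa(Z;x)\le C_1\varepsilon^{1/d}m$ with overwhelming probability. The probability bound is uniform in $x\in B$ and in the law of the trials.

*Proof. Step 1: the median.* A Poisson$(2N)$ variable exceeds $N$ w.h.p. So for this step we may replace $Z$ by a Poisson process of intensity $2N\varepsilon w_t$. For $j\ge0$, let
$$\Lambda_j=\{z\in B:2^{-j-1}<\operatorname{dist}(|z|^d,\{0,t\})\le2^{-j}\}.$$
Its $2^{-j}$-neighbourhood $\Lambda_j^+$ has volume at most $C2^{-j}$. On $\Lambda_j$, the process is dominated by a stationary Poisson process $\Pi$ on $\mathbb R^d$ of intensity $4N\varepsilon2^{j\beta}$.

Put $\delta_j=(j+1)^{-2}/20$. By Markov's inequality, with probability at least $1-\delta_j$,
$$n_j:=|\Pi\cap\Lambda_j^+|\le C(j+1)^2\,2^{-(1-\beta)j}\varepsilon N.$$
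By counting dimensions, some polynomial $p$ of degree at most $k_j=\lfloor d\,n_j^{1/d}\rfloor$ vanishes on $\Pi\cap\Lambda_j^+$ and has $\max_{2B}|p|=1$.

Let $\xi$ be uniform in $2^{-j}B$ and independent of $\Pi$. Apply Lemma B.1(i) on $2B$ with $\theta=\delta_j2^{-(j+1)d-1}$. With probability at least $1-\delta_j$, both values $|p(\xi\pm x)|$ are at least $e^{-C(j+1)k_j}$. The even polynomial
$$q(z)=\frac{p(\xi+z)\,p(\xi-z)}{p(\xi+x)\,p(\xi-x)}$$
then equals $1$ at $x$, vanishes on $(\Pi-\xi)\cap\Lambda_j$, and has size at most $C(j+1)k_j$.

The processes $\Pi-\xi$ and $\Pi$ have the same law. Summing over $j$, with probability at least $1/2$,
$$\kappa(Z;x)\le C\sum_j(j+1)^{1+2/d}2^{-(1-\beta)j/d}\,\varepsilon^{1/d}m\le C'\varepsilon^{1/d}m .$$

*Step 2: amplification.* Apply Lemma B.3 to the original trials. With overwhelming probability, $Z$ is covered by two sets satisfying the last bound and at most $\log^2N$ further points.

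The functions $w_t$ are uniformly bounded in some $L^p$ with $p>1$. So, with overwhelming probability, no point of $Z$ is within $e^{-\log^2N}$ of $\pm x$. Each further point $y$ then costs $O(\log^2N)$, using a multiple of $|z-y|^2|z+y|^2$. The extra cost is $O(\log^4N)=o(m)$. $\square$

**Proof of Theorem 4.1.** Condition on $x_i$, apply Lemma A.1 and (4) to the other inputs, and take a union bound over $i$. W.h.p. $P_*\ge e^{-Am}$ for a constant $A$. With (5), this gives the upper bound.

W.h.p. at least $cN$ inputs lie in $\frac12B$. For $n=\lfloor c'm\rfloor$ with $c'$ small, some unit vector $\alpha$ supported on them annihilates all polynomials of degree less than $n$. Then $\alpha^\top\mathbf K\alpha\le N\sum_{k\ge n}a_k4^{-k}$, which gives the lower bound. $\square$

By this proof and (5), we may assume from now on that
$$e^{-Am}\le P_*\le e^{-cm}.\tag{8}$$

**Lemma A.2 (The sphere and the origin).** For every $\eta>0$ there are $\delta,L>0$ such that, with $k=\lceil Lm\rceil$, w.h.p.:

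(a) $|x_i|^{2k}\le e^{\eta m}P_i$ for all $i$;

(b) some input with $|x_i|\ge\delta$ has $P_i\le e^{\eta m}P_*$.

*Proof.* Let $S=\{|z|\le\delta\}\cup\{|z|\ge1-\delta\}$. The inputs in $S$ form an $\varepsilon$-sample, where $\varepsilon\to0$ as $\delta\to0$. Take $\delta$ small. By Lemma A.1, w.h.p. for each $i$ there is an even polynomial $q_i$ that equals $1$ at $x_i$, vanishes at the other inputs in $S$, and has $C_0\operatorname{size}(q_i)\le\eta m/2$.

Test the admissible vector $P_i(\mathbf K^\circ)^{-1}e_i$ against $q_if$. For all $f\in\mathcal H$, this gives
$$\frac{|f(x_i)|}{P_i}\le e^{\eta m/2}\Big(\|f\|+\sum_{x_j\notin S}\frac{|f(x_j)|}{P_j}\Big).$$
For (b), take $f=1$ and an index $i$ attaining $P_*$. For (a), choose $L$ with $(1-\delta)^{2L}\le e^{-A}$ and take $f=|x|^{2k}$. The sum is then at most $N$ by (8), and $\|f\|\le N^C$ by (6). $\square$

### A.3 Test Error

**Proof of Theorem 4.2.** The upper bound follows from (1) and Theorem 4.1. For the lower bounds, let $(s_j,v_j)$ be orthonormal eigenpairs of $\mathbf K$. The functions
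$$f_j=s_j^{-1/2}\sum_iv_{j,i}K(\cdot,x_i)$$
are orthonormal in $\mathcal H_K$ and take the values $\sqrt{s_j}\,v_j$ on $X$. Their orthogonal complement consists of the functions vanishing on $X$. Write $x^{(1)}$ for the first coordinate of $x$.

*Step 1: choice of an eigenvector.* Let $F\in\mathcal H_K$ have norm one and vanish on $X$. Let $p$ be its Taylor polynomial of degree $n=\lfloor c_1m\rfloor$, and let $r_0$ be a small constant. By Lemma B.1(i), the set
$$\{x\in r_0B:|p(x)|\ge(8d)^{-n}\max_{r_0B}|p|\}$$
fills at least half of $r_0B$. Sets of this form have VC dimension $O(n^d)$. If $c_1$ is small in terms of $r_0$, Lemma B.5 shows that w.h.p. they all contain an input.

By (2), it follows that $\max_{r_0B}|p|\le C(8dr_0)^n$. For $j\le n/2$, the coefficient of $(x^{(1)})^j$ in $F$ therefore has modulus at most $(C\sqrt{r_0})^n$. We fix $r_0$ so that this is at most $2^{-n}$.

Put $n_0=2\lfloor n/4\rfloor$. Let $T$ be the Chebyshev polynomial $T_{n_0}(x^{(1)})$, normalized in $\mathcal H_K$. The coefficient bound gives $\sup_F|\langle T,F\rangle|=o(1)$, so $\sum_j\langle T,f_j\rangle^2=1-o(1)$. Since $T_{n_0}$ has leading coefficient $2^{n_0-1}$, we have $|T|\le C2^{-n_0}$ on $B$. Thus
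$$\sum_js_j\langle T,f_j\rangle^2=\sum_iT(x_i)^2\le CN4^{-n_0}.$$
So some $f=f_j$ has eigenvalue $s\le2^{-n_0}$ and $\langle T,f\rangle^2\ge1/(2N)$.

Write $f=\sum_i\nu_iK(\cdot,x_i)$. The vector $\nu$ is admissible because $\mathbf K^\circ\preceq\mathbf K$. Put $M_k=\sum_i\nu_i(x_i^{(1)})^k$, so that $f(ze_1)=\sum_ka_kM_kz^k$. The nonzero functions $\sqrt{a_k}(x^{(1)})^k$ are orthonormal, and their inner products with $f$ are $\sqrt{a_k}M_k$. Hence
$$\sum_ka_kM_k^2\le1,\qquad\sum_{k\le n_0,\ k\text{ even}}a_kM_k^2\ge\frac1{2N}.\tag{9}$$

*Step 2: a transform of $\nu$.* The function
$$E(w)=\frac1{1+\sqrt{1-w^2}}=\sum_{k\text{ even}}d_kw^k,\qquad d_k\asymp(k+1)^{-3/2},$$
is holomorphic and bounded by $1$ off $(-\infty,-1]\cup[1,\infty)$. For $r\in(\frac12,1)$, define
$$G(z)=\sum_i\nu_iE(rx_i^{(1)}/z),\qquad z\notin[-r,r].$$
Then $|G|\le\sum_i|\nu_i|\le W:=\sqrt{N/s}$, and $W\ge e^{c_2m}$ for a constant $c_2>0$. On $|z|=1$ we have $G(z)=\sum_{k\text{ even}}d_kM_kr^kz^{-k}$, so $|G|\le C_r$ there by (9).

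Apply Lemma A.2(a) with $\eta=c_2/8$. It gives $h>0$, independent of $r$, such that $\sum_{|x_i|>1-h}|\nu_i|\le W^{1/2}$. The part of $G$ coming from the other inputs is holomorphic on $|z|\ge1-h$. It is bounded by $W$ there, and by $2W^{1/2}$ on $|z|=1$. The three-circles theorem now gives
$$|G(z)|\le3W^{3/4}\qquad\text{for }\sqrt{1-h}\le|z|\le1.$$

*Step 3: a contour integral.* Consider the circular arc in $\mathbb D_+$ from $1$ to $-1$ on which the diameter has harmonic measure $1/2$. The two segments $\{\sqrt{1-h}\le|t|\le1\}$ together have harmonic measure at least some $\omega_0=\omega_0(h)>0$ on this arc. Indeed, that measure is positive and continuous, and tends to $1/2$ at both ends.

Let $\mathcal C$ consist of the arc and its mirror image. By Lemma B.6 and conjugation symmetry,
$$|f(rze_1)G(z)|\le C_r\big(W\max_{rB}|f|\big)^{1/2}W^{-\omega_0/4}\qquad(z\in\mathcal C).$$
Deforming $\mathcal C$ to the unit circle and using (9),
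$$\frac1{2\pi i}\oint_{\mathcal C}f(rze_1)G(z)\frac{dz}z=\sum_{k\text{ even}}a_kd_kM_k^2r^{2k}\ge N^{-C}r^{2n_0}.$$
Therefore $W\max_{rB}|f|\ge c_rN^{-C}r^{4n_0}W^{\omega_0/2}$.

Since $c_2$ and $\omega_0$ do not depend on $r$, we can fix $r$ so close to $1$ that $\max_{rB}|f|\ge e^{cm}\sqrt s$. By (5) and (8), $s\ge e^{-Cm}$. Lemma B.2 therefore gives $|f|\ge e^{cm/2}\sqrt s$ on a set whose $\mu$-measure is bounded below. As $\sum_if(x_i)^2=s$, inequality (7) completes the proof. $\square$

### A.4 Test Error for Rotation-Invariant Inputs

In this subsection $\mu$ is rotation invariant.

**Lemma A.3 (Comparison on shells).** For every $\eta>0$ there is $r\in(0,1)$ such that the following holds w.h.p. If $F\in\mathcal H$ vanishes on $X$ and $\|F\|\le1$, then for every $i$,
$$|F(y)|\le e^{\eta m}P_i\qquad\text{whenever }r|x_i|\le|y|\le|x_i|.$$

*Proof.* It suffices to prove the bound with $6\eta$ in place of $\eta$. Let $Y$ consist of $N-1$ i.i.d. inputs, and put $U_x(Y)=-\log P(x;Y)$. Its law depends only on $|x|$. Let $M(|x|)$ be a median. The probability bounds in Steps 1 and 2 are uniform in the deterministic points involved.

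*Step 1: concentration.* Obtain $Y'$ by resampling each point of $Y$ with probability $\varepsilon$. The new points form a $C\varepsilon$-sample. For small fixed $\varepsilon$, Lemma A.1 and (4) give $U_x(Y')<U_x(Y)+\eta m$ with overwhelming probability.

Apply Lemma B.4 to the events $\{U_x\le M\}$ and $\{U_x\ge M+\eta m\}$. Then apply it to $\{U_x\le M-\eta m\}$ and $\{U_x\ge M\}$. In each pair one event has probability at least $1/2$. It follows that $|U_x(Y)-M(|x|)|\le\eta m$ with overwhelming probability.

*Step 2: dilation.* If $r$ is close enough to $1$, then for all $u\in[r,1]$,
$$u^{-d}\rho(z/u)-\rho(z)\le\varepsilon w_{u^d}(z)\qquad(0<|z|<u).$$
When $|z/u|$ is near $0$ or $1$, this follows from $\rho=o(w_1)$ and $w_1(z/u)\le w_{u^d}(z)$. Elsewhere it follows from uniform continuity.

Couple each point of $uY$ maximally with a point of law $\mu$. This gives a copy $Y''$ of $Y$ for which the unmatched points of $uY$ form an $\varepsilon$-sample. Since $f\mapsto f(u\,\cdot)$ is a contraction, with overwhelming probability
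$$U_x(Y)\le U_{ux}(uY)\le U_{ux}(Y'')+\eta m.$$
By Step 1, $M(|x|)\le M(u|x|)+3\eta m$. Using Step 1 again, for $r|x|\le|y|\le|x|$ we have, with overwhelming probability,
$$P(y;Y)\le e^{5\eta m}P(x;Y).$$

*Step 3: all points of the shell.* Fix $D$ and condition on $x_i$. By Fubini's theorem, Markov's inequality and a union bound, the following holds w.h.p. for all $i$ and $F$. In the shell $r|x_i|\le|y|\le|x_i|$, we have $|F(y)|\le e^{5\eta m}P_i$ outside a set of relative volume $N^{-D}$.

Also, w.h.p. all inputs satisfy $|x_i|\le1-N^{-b}$, where $b=2/(1-\beta)$. By (2), the Taylor polynomial $p$ of $F$ of degree $n=\lceil N^{b+1}\rceil$ is within $Ce^{-N}\le P_i$ of $F$ on the shell.

Every point of the shell lies in a ball of diameter $(1-r)|x_i|$ contained in the shell. By Lemma B.1(ii), $|p|$ is at least $e^{-3}$ times its maximum over that ball on a fraction $n^{-2d}$ of the ball. For $D$ large, this set is not contained in the exceptional set. Hence $|F|\le Ce^{5\eta m}P_i$ on the whole ball. $\square$

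Put $t_i=|x_i|^2$ and $G_\nu(w)=\sum_i\nu_i/(w-t_i)$.

**Lemma A.4 (Product bound).** For $f\in\mathcal H$, admissible $\nu$ and $w\in\mathbb D_+$,
$$|\bar f(w)G_\nu(w)|\le\frac{C\|f\|}{1-|w|}+\frac1{\operatorname{Im}w}\sum_i\frac{|\bar f(t_i)|}{P_i}.$$

*Proof.* Write $\bar f(t)=\sum_ku_kt^k$ and set
$$\varphi(t)=\frac{\bar f(w)-\bar f(t)}{w-t}=\sum_{j\ge0}w^j\sum_{k\ge0}u_{k+j+1}t^k.$$
Since $b_{k+j+1}\le Cb_k$, equation (6) gives $\|\varphi(|x|^2)\|\le C\|f\|/(1-|w|)$. Now use admissibility in the identity
$$\bar f(w)G_\nu(w)=\sum_i\nu_i\varphi(t_i)+\sum_i\frac{\nu_i\bar f(t_i)}{w-t_i}.\qquad\square$$

**Proof of Theorem 4.3.** Fix $\eta>0$ so small that $e^{-12\eta m}/P_*\to\infty$, as (8) allows. Take $\delta,L,k$ from Lemma A.2 and $r$ from Lemma A.3.

*Step 1: deterministic choices.* Choose finitely many nondegenerate compact intervals in $(0,1)$ such that each $[r^2t,t]$ with $\delta^2\le t\le1$ contains one of them. For each interval, choose $\ell+1$ distinct points of $\mathbb D_+$ at which its harmonic measure is at least $1-\eta/A$. Let $\mathcal Z$ be the finite set of all these points.

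Choose a further nondegenerate compact interval $I\subset(e^{-\eta/(2L)},1)$. Choose a closed disk $\Delta\subset\mathbb D_+\cap\{|w|\ge e^{-\eta/(2L)}\}$ on which $I$ has harmonic measure at least $1/2$. Let $\Omega\Subset\mathbb D_+$ be a domain containing $\Delta\cup\mathcal Z$. By Lemma B.6, there is $\omega\in(0,1)$ such that every holomorphic $Q$ on $\mathbb D_+$ satisfies
$$\max_{\mathcal Z}|Q|\le(\max_\Delta|Q|)^\omega(\sup_\Omega|Q|)^{1-\omega}.\tag{10}$$
We work on the event that (8), Lemma A.2 and Lemma A.3 hold, and that Lemma A.3 also holds with $\omega\eta/2$ in place of $\eta$.

*Step 2: the poles.* Take the index $i$ from Lemma A.2(b). Let $\zeta_0,\dots,\zeta_\ell$ be the points attached to an interval contained in $[r^2t_i,t_i]$. If $F\in\mathcal H$ has norm one and vanishes on $X$, then $|\bar F|\le e^{2\eta m}P_*$ on that interval by Lemma A.3. Lemma B.6 and $P_*\ge e^{-Am}$ give
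$$|\bar F(\zeta_j)|\le Ce^{3\eta m}P_*\qquad(0\le j\le\ell).\tag{11}$$

*Step 3: the Runge function.* Put
$$u(x)=\sum_{j=0}^\ell\frac{c_j}{\zeta_j-|x|^2},\qquad\alpha=(\mathbf K^\circ)^{-1}u(X),\qquad g=\sum_i\alpha_iK^\circ(\cdot,x_i).$$
The condition $\sum_i\alpha_i(K-K^\circ)(\cdot,x_i)=0$ imposes at most $\ell$ linear constraints on the $c_j$. Choose a solution with $\max_j|c_j|=1$. Then $g$ also lies in the span of the $K(\cdot,x_i)$. We have $|u|\le C$ on $B$, and so $\|g\|\le e^{Cm}$ by (5) and (8).

Let $\pi(w)=\prod_j(\zeta_j-w)$ and define
$$\Phi(x)=\pi(|x|^2)\,(u(x)-g(x)).$$
Here $\pi(|x|^2)u(x)$ is an even polynomial. Hence $\Phi\in\mathcal H$ and $\|\Phi\|\le C(1+\|g\|)$. Moreover, $\Phi$ vanishes on $X$. Since $\pi(\zeta_j)=0$,
$$\bar\Phi(\zeta_j)=c_j\prod_{j'\ne j}(\zeta_{j'}-\zeta_j),\qquad\text{so}\qquad|\bar\Phi(\zeta_j)|\asymp|c_j|.$$
Apply (11) to $F=\Phi/\|\Phi\|$, at an index with $|c_j|=1$. This gives
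$$\|\Phi\|\ge ce^{-3\eta m}/P_*.\tag{12}$$
The right side tends to infinity, so $\|g\|\ge c\|\Phi\|$.

The vector $\nu$ with entries $\nu_i=\alpha_i^*/\|g\|$ is admissible, and
$$\sum_jc_jG_\nu(\zeta_j)=\sum_i\nu_ig(x_i)=\|g\|.$$
So $|c_jG_\nu(\zeta_j)|\ge\|g\|/(\ell+1)$ for some $j$. The function $Q=\bar FG_\nu$ therefore satisfies
$$\max_{\mathcal Z}|Q|\ge c.\tag{13}$$

*Step 4: growth near the sphere.* Lemma A.4 and the second application of Lemma A.3 give
$$\sup_\Omega|Q|\le CNe^{\omega\eta m/2}.$$
Next apply Lemma A.4 to $f=|x|^{2k}$, and use Lemma A.2(a). This gives $|w^kG_\nu(w)|\le N^Ce^{\eta m}$ on $\Delta$. Since $|w|^k\ge e^{-\eta m}$ there, $|G_\nu|\le e^{3\eta m}$ on $\Delta$.

Suppose that $\max_I|\bar F|\le e^{-8\eta m}$. Lemma B.6 gives $|\bar F|\le Ce^{-4\eta m}$ on $\Delta$, so $|Q|\le Ce^{-\eta m}$ there. By (10),
$$\max_{\mathcal Z}|Q|\le CNe^{-\omega\eta m/2}\to0,$$
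which contradicts (13).

Hence $|\Phi(x)|\ge e^{-8\eta m}\|\Phi\|$ at some real $x$ with $|x|^2\in I$. By (12) and the boundedness of $u$ and $\pi$, we have $|g(x)|\ge e^{-12\eta m}/P_*$ at that point. Lemma B.2 gives $|g|\ge e^{-13\eta m}/P_*$ on a set of $\mu$-measure at least $c_\eta$. On that set, (7) and (5) give
$$\mathcal V(x)\ge\frac{c\,e^{-26\eta m}}{NP_*^2}\ge e^{-27\eta m}\operatorname{cond}(\mathbf K).$$
Since $\operatorname{cond}(\mathbf K)\ge e^{cm}$ and $\eta$ is arbitrarily small, the first claim follows. Together with (1), it implies the second. $\square$

### A.5 Eigen-Decay

**Proof of Proposition 4.4.** By the min-max principle, we may take $\rho$ proportional to $(1-|x|)^\gamma$. Then $\mathbb E|x|^n\asymp(n+1)^{-1-\gamma}$. Put $b=1+\tau+\gamma$.

Let $Y$ range over an orthonormal basis of spherical harmonics, with $N_j\asymp(j+1)^{d-2}$ elements of degree $j$. Let $L_j$ be the associated Gegenbauer polynomial, normalized by $L_j(1)=1$. We use the classical formulas
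$$t^n=\sum_j\omega_{n,j}N_jL_j(t),\qquad\omega_{n,j}=\frac{n!\,\Gamma(d/2)}{2^n\,(\frac{n-j}2)!\,\Gamma(\frac{n+j+d}2)},$$
$$L_j^{(s)}(1)=\prod_{i=0}^{s-1}\frac{(j-i)(j+d-2+i)}{d-1+2i}.$$
The sum runs over $j\le n$ of the same parity as $n$. With $\phi_{n,Y}(x)=|x|^nY(x/|x|)$, the addition formula gives
$$K=\sum_{n,Y}a_n\,\omega_{n,\deg Y}\,\phi_{n,Y}\otimes\phi_{n,Y}.$$

*Lower bound.* Stirling's formula gives $\omega_{n,j}\ge cn^{-(d-1)/2}$ for even $n$ and even $j\le\sqrt n$. Consider the functions $\phi_{M,Y}$ with $Y$ of even degree at most $\sqrt M$. There are at least $cM^{(d-1)/2}$ of them. They are orthogonal both in $L^2(\mu)$ and for the quadratic form of the integral operator.

Keeping only the even $n\in[M,2M]$ shows that each has Rayleigh quotient at least $cM^{-b-(d-1)/2}$. Hence $\lambda_k\ge ck^{-1-2b/(d-1)}$.

*Upper bound.* Fix a power of two $M_0$. For each power of two $M\le M_0$, put $J=\lceil(M_0/M)^{1/5}\rceil$. Let $\mathcal U$ be spanned by the constants and all the functions
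$$|x|^{2M}(\log|x|)^i\,Y(x/|x|),\qquad 0\le i<J,\quad\deg Y\le J\sqrt M.$$
Then $\dim\mathcal U\le C\sum_MJ^dM^{(d-1)/2}\le CM_0^{(d-1)/2}$.

Let $M\le n<2M$. Truncating the exponential series in $|x|^n=|x|^{2M}e^{(2M-n)\log(1/|x|)}$ after $J$ terms leaves an error of at most $(2/3)^J|x|^{M/2}$. Also $\sum_j\omega_{n,j}N_j=1$, and differentiating the expansion of $t^n$ $s$ times at $t=1$ gives
$$\sum_{j>J\sqrt M}\omega_{n,j}N_j\le C_sJ^{-2s}.$$
Choosing an integer $s>5b/2$, we obtain
$$\sum_{k>\dim\mathcal U}\lambda_k\le\sum_{n,Y}a_n\omega_{n,\deg Y}\operatorname{dist}_{L^2(\mu)}(\phi_{n,Y},\mathcal U)^2\le C\sum_{M\le M_0}M^{-b}J^{-2s}+CM_0^{-b}\le CM_0^{-b}.$$
Thus $k\lambda_{2k}\le Ck^{-2b/(d-1)}$, as required. $\square$

## B Technical Lemmata

**Lemma B.1 (Remez inequality [17]).** Let $U\subset\mathbb R^d$ be a convex body, let $S\subset U$ have relative volume $\lambda>0$, and let $\deg p\le n$. Then
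$$\max_U|p|\le T_n\Big(\frac{1+(1-\lambda)^{1/d}}{1-(1-\lambda)^{1/d}}\Big)\sup_S|p|\le(4d/\lambda)^n\sup_S|p|.$$
In particular:

(i) for $0<\theta<1$, we have $|p|\ge(\theta/4d)^n\max_U|p|$ outside a set of relative volume at most $\theta$;

(ii) for $0<\theta\le4^{-d}$, we have $|p|\ge\exp(-3n\theta^{1/(2d)})\max_U|p|$ on a set of relative volume at least $\theta$.

Part (ii) uses $T_n\big(\frac{1+v^2}{1-v^2}\big)\le\big(\frac{1+v}{1-v}\big)^n$. For complex coefficients, apply the inequality to the real part of a unimodular multiple of $p$.

**Lemma B.2 (From one point to a fixed fraction).** For $r\in(0,1)$ and $\eta,C'>0$, there is $c>0$ with the following property for large $N$. If $f$ lies in the complexification of $\mathcal H_K$ and $\max_{rB}|f|\ge e^{-C'm}\|f\|$, then $|f|\ge e^{-\eta m}\max_{rB}|f|$ on a set of $\mu$-measure at least $c$.

*Proof.* By (2), a Taylor polynomial of degree $n=O(m)$ approximates $f$ on $rB$ within $e^{-2\eta m}\max_{rB}|f|$. Apply Lemma B.1(ii) with a constant $\theta$ such that $3n\theta^{1/(2d)}\le\eta m/2$. The density is bounded below on $rB$. $\square$

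**Lemma B.3 (Two-point control, [15, Theorem 3.1.1]).** Let $\mathcal A$ be an event in a finite product of probability spaces. With probability at least $1-2^{-t}\,\mathbb P(\mathcal A)^{-2}$, a random point $z$ admits $z',z''\in\mathcal A$ such that $z_i\notin\{z_i',z_i''\}$ for at most $t$ indices $i$.

**Lemma B.4 (Reverse hypercontractivity).** Let $Y$ have finitely many i.i.d. coordinates. Obtain $Y'$ by resampling each coordinate independently with probability $\varepsilon\in(0,1]$. For every integer $p\ge2/\varepsilon^2$,
$$\mathbb P(Y\in\mathcal A,\ Y'\in\mathcal A')\ge\big(\mathbb P(Y\in\mathcal A)\,\mathbb P(Y\in\mathcal A')\big)^p.$$

This is a weak form of a result of [16]. We include a proof for general probability spaces.

*Proof.* We show that $\mathbb E[f(Y)^pg(Y')^p]\ge(\mathbb Ef\,\mathbb Eg)^p$ for bounded $f,g\ge0$. By induction on the number of coordinates, it suffices to treat one coordinate. We may assume $\mathbb Ef=\mathbb Eg=1$. Put
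$$\psi(v)=v^p-1-p(v-1)=(v-1)^2\sum_{k=0}^{p-2}(p-1-k)v^k.$$
Then $\psi(v)\ge(p-1)(v-1)^2$ for $v\ge0$, and $\psi(v)\ge\binom p2(v-1)^2$ for $v\ge1$. If $(f-1)(g-1)<0$, one of $f,g$ exceeds $1$. So the arithmetic-geometric mean inequality gives, in all cases,
$$p(f-1)(g-1)\ge-\sqrt{2/p}\,(\psi(f)+\psi(g)).$$
Let $S=\mathbb E\psi(f)+\mathbb E\psi(g)$. Then $\mathbb E(fg)^p\ge1+p\,\mathbb E[(f-1)(g-1)]\ge1-\varepsilon S$, while $\mathbb Ef^p\,\mathbb Eg^p\ge1+S$. Therefore
$$\mathbb E[f(Y)^pg(Y')^p]=(1-\varepsilon)\mathbb E(fg)^p+\varepsilon\,\mathbb Ef^p\,\mathbb Eg^p\ge1.\qquad\square$$

**Lemma B.5 (Random nets [18]).** For every $\theta>0$ there is $c>0$ with the following property. If a semialgebraic family of sets has VC dimension at most $cN$, then w.h.p. a sample of $N$ i.i.d. points meets every member of probability at least $\theta$. The sets $\{q\ge0\}$ with $\deg q\le n$ have VC dimension at most $\binom{n+d}d$.

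**Lemma B.6 (Two-constants theorem [19, Section 4.3]).** Let $Q$ be bounded and holomorphic on $\mathbb D_+$. Partition the boundary into finitely many arcs, and suppose that $\limsup|Q|\le M_j$ at the interior points of the $j$-th arc. Then
$$|Q(w)|\le\prod_jM_j^{\omega_j(w)},$$
where $\omega_j(w)$ is the harmonic measure of that arc at $w$.

Likewise, let a domain $\Omega$ contain a closed disk $\Delta$ and a compact set $\mathcal Z$. Then there is $\omega\in(0,1)$ for which (10) holds for all bounded holomorphic $Q$ on $\Omega$.
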